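\documentclass[11pt,oneside]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{charter}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\tu}{\tilde{u}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1.}\ }

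\title{A Short Proof of the Recursive Representation of History-Dependent
Preferences under Certainty-Equivalent Richness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Markov decision process with history-dependent preferences, recursive
evaluation requires a state that remembers the relevant part of the past. For a
finite horizon, finitely many physical states, and a compact consumption
interval, Haskell proved that continuous utilities satisfying six behavioral
axioms and a certainty-equivalent richness condition have a recursive
representation, both on full histories and on a canonical quotient of them. This
paper gives a short, self-contained proof. One integral formula produces the
time and risk aggregators, and one recursively defined pseudometric produces the
quotient. The argument needs only elementary compactness and bounded
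convergence. It uses the richness condition but does not invoke the axioms, and
on full histories it also omits the solvability clause of that condition. The
same tools give minimality of the quotient and, under rectangularity and
exhaustiveness, the separation of beliefs from tastes.
\end{abstract}

\section{Introduction}

We consider a decision maker whose ranking of finite-horizon consumption plans
depends on past states and past consumption, as it does under habit formation or
learning. Dynamic programming applies once utility is written as a time
aggregator of current consumption and a risk aggregate of next-period utilities.
Both aggregators should be continuous and monotone in continuation utility, and
they should depend on as little of the history as possible.

Haskell~\cite{haskell} identifies the right state: the class of the history under
a canonical equivalence relation, called the preference-augmented (PA) state. His
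main theorem \cite[Theorem~4.12]{haskell} says that, under six axioms and a
certainty-equivalent richness condition, a given continuous utility system is
recursive on this state. Its counterpart on full histories is
\cite[Theorem~3.7]{haskell}. We give a simpler proof of both.

The original proof, which is the only other one we know, passes through fifteen
auxiliary statements. It builds aggregators on the sets of attainable arguments,
establishes their continuity there, extends them, restores the normalization of
the risk aggregator, and transfers the axioms to the quotient. It also quotes
four theorems of general topology: order normality of compact spaces with a
closed preorder, Nachbin's extension theorem, metrizability of closed quotients
of compact metric spaces, and Whitehead's product theorem. We avoid all four by
writing down the aggregators and the metric, in Eq.~\eqref{eq:Phi} and
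Eq.~\eqref{eq:d}.

\subsection{Contributions}

\textit{Explicit aggregators.} We write one continuous function as a continuous
monotone function of another by integrating a ratio of two one-sided distances
(Lemma~\ref{lem:monotone}). The result is defined everywhere from the start, so
nothing has to be extended. Two applications give a necessary and sufficient
condition for a utility system to be recursive
(Proposition~\ref{prop:criterion}). The full-history representation follows from
richness without its solvability clause (Theorem~\ref{thm:history}).

\textit{Explicit state space.} The canonical equivalence is the zero set of a
continuous pseudometric, so its quotient is a compact metric space
(Lemma~\ref{lem:state}). Under richness, the condition of
Proposition~\ref{prop:criterion} holds on this quotient. This proves the main
theorem, with no separate appeal to the axioms (Theorem~\ref{thm:main}).

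\textit{Consequences.} For completeness we also derive minimality of the PA state
(Proposition~\ref{prop:minimal}) and, under rectangularity and exhaustiveness,
the separated representation (Theorem~\ref{thm:separated}). Here we follow the
ideas of \cite{haskell}. Neither result is used in the proof of the main theorem.

\subsection{Related Literature}

Three lines of work bear on the proof: (i) recursive preferences; (ii) monotone
extension; and (iii) behavioral metrics.

\emph{Recursive preferences.} Time aggregators and recursive evaluation of risk
go back to Koopmans~\cite{koopmans}, Kreps and Porteus~\cite{kreps}, and Epstein
and Zin~\cite{epstein}. The model, the definitions, and the representation
theorems treated here are due to Haskell~\cite{haskell}. We retain one short
argument from his proof of the main theorem, which shows that equivalent
histories have equal certainty equivalents \cite[proof of Lemma~D.3]{haskell},
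and we give it in full.

\emph{Monotone extension.} Nachbin~\cite{nachbin} extends continuous increasing
functions from compact subsets of normally ordered spaces.
Minguzzi~\cite{minguzzi} proves the version for preorders that \cite{haskell}
invokes. Evren and H\"usseinov~\cite{evren} treat strictly increasing functions,
and Ok~\cite{ok} treats Lipschitz functions. The existence assertion in
Lemma~\ref{lem:monotone} follows from Nachbin's theorem, so only the formula and
its direct verification are offered here. The ingredients are classical: the
ratio of distances that proves Urysohn's lemma in a metric space, and the
layer-cake identity. A similar ratio of monotone functions appears in
\cite[Proposition~5.1]{minguzzi}. Without an order, explicit extension formulas
were given by Tietze, Hausdorff, Riesz, and Bohr, the last by means of an
integral; see Gutev~\cite{gutev}.

\emph{Behavioral metrics.} Identifying pasts that no future can distinguish is
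Nerode's construction of a minimal automaton \cite{nerode}. Its analogue for
Markov decision processes is bisimulation \cite{givan}. Desharnais et
al.~\cite{desharnais} and Ferns et al.~\cite{ferns} obtain bisimulation as the
zero set of a pseudometric. Eq.~\eqref{eq:d} is a finite-horizon version of their
idea, which we use to settle the topology of the PA state.

\subsection{Organization}

Section~\ref{sec:prelim} recalls the model. Section~\ref{sec:history} constructs
the aggregators, and Section~\ref{sec:PA} constructs the PA state and states the
main theorem. Section~\ref{sec:separation} treats beliefs and tastes, and
Section~\ref{sec:conclusion} concludes. The appendices contain complete proofs,
none of which relies on a result of \cite{haskell}.

\section{Preliminaries}
\label{sec:prelim}

Write $[n]\triangleq\{0,\ldots,n\}$ and $r^+\triangleq\max\{r,0\}$. Vectors are
ordered coordinatewise, finite sets are discrete, and continuity always means
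joint continuity.

\subsection{Plans}

Fix a horizon $T$, a nonempty finite set $\cS$, and an interval
$\cC=[0,\bar c]$. The physical state spaces are $\cS_0=\{\bar s_0\}$,
$\cS_t=\cS$ for $1\le t\le T$, and $\cS_{T+1}=\{\star\}$. The history spaces are
$\cH_0=\{\bar s_0\}$, $\cH_{t+1}=\cH_t\times\cC\times\cS$ for $t\in[T-1]$, and
$\cH_{T+1}=\cH_T\times\cC$. Histories are extended by $\iota_t(h,c,s)=(h,c,s)$
for $t\in[T-1]$ and by $\iota_T(h,c,\star)=(h,c)$. The current physical state of
$h\in\cH_t$ is denoted $\sigma_t^s(h)$, with $\sigma^s_{T+1}\equiv\star$.

The plan spaces are $\cF_T=\cC$ and $\cF_t=\cC\times(\cF_{t+1})^{\cS}$ for
$t\in[T-1]$. A plan $f=(c,f_+)$ has head $c$ and tail $f_+$. All of these spaces
are compact and metrizable. We put $\cL\triangleq\R^{\cS}$, and
$\mathbf v\in\cL$ is the constant vector with value $v$.

\subsection{State Systems}

\begin{defn}[PA-state system]
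A \emph{PA-state system} $\fX$ consists of nonempty compact metrizable spaces
$\cX_t$ and continuous readouts $\varsigma_t:\cX_t\to\cS_t$ for $t\in[T+1]$,
together with continuous transitions
$\Gamma_t:\cX_t\times\cC\times\cS_{t+1}\to\cX_{t+1}$ for $t\in[T]$, such that
$\varsigma_{t+1}(\Gamma_t(x,c,s))=s$.
\end{defn}
\noindent
The histories form a PA-state system $\fH$, with readouts $\sigma_t^s$ and
transitions $\iota_t$.

\begin{defn}[Utility system]
A \emph{utility system} $\bU$ on $\fX$ consists of continuous functions
$U_t:\cX_t\times\cF_t\to\R$ for $t\in[T]$ and $U_{T+1}:\cX_{T+1}\to\R$ with
\begin{equation}
\label{eq:terminal}
U_T(x,c)=U_{T+1}(\Gamma_T(x,c,\star)).
\end{equation}
For $t\in[T-1]$ and $f=(c,f_+)$, its \emph{continuation vector}
$\tu_{t+1}(x,f)\in\cL$ has coordinates $U_{t+1}(\Gamma_t(x,c,s),f_+(s))$ for
$s\in\cS$.
\end{defn}

\begin{defn}[Recursive structure]
\label{defn:structure}
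A \emph{recursive structure} $\cV$ on $\fX$ consists of a continuous terminal
function on $\cX_{T+1}$ and, for each $t\in[T-1]$:
\begin{enumerate}
\item a continuous \emph{time aggregator} $W_t:\cX_t\times\cC\times\R\to\R$ that
is nondecreasing in its last argument;
\item a continuous \emph{risk aggregator} $M_t:\cX_t\times\cL\to\R$ that is
nondecreasing in its last argument and satisfies $M_t(x,\mathbf v)=v$ for all
$x\in\cX_t$ and $v\in\R$.
\end{enumerate}
It \emph{generates} the utility system $\bU$ if $U_{T+1}$ is its terminal
function and
\begin{equation}
\label{eq:recursion}
U_t(x,f)=W_t\bigl(x,c,M_t(x,\tu_{t+1}(x,f))\bigr),\quad
\forall x\in\cX_t,\ f=(c,f_+)\in\cF_t,\ t\in[T-1].
\end{equation}
\end{defn}
\noindent
Eqs.~\eqref{eq:terminal} and~\eqref{eq:recursion} determine $U_t$ from $U_{t+1}$,
so each recursive structure generates exactly one utility system.

\begin{defn}[Recursive factorization]
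Let $\bU$ be a utility system on $\fH$, and let $\cV^*$ generate $\bU^*$ on
$\fX$. The pair $(\fX,\cV^*)$ \emph{factorizes} $\bU$ if there are continuous
summary maps $\sigma_t:\cH_t\to\cX_t$ such that, for all periods and arguments,
\begin{equation}
\label{eq:factor}
\begin{gathered}
\varsigma_t(\sigma_t(h))=\sigma_t^s(h),\qquad
U_t^*(\sigma_t(h),f)=U_t(h,f),\\
\Gamma_t(\sigma_t(h),c,s)=\sigma_{t+1}(\iota_t(h,c,s)).
\end{gathered}
\end{equation}
At $t=T+1$ the plan argument and the last identity are omitted.
\end{defn}

\subsection{Preferences}

A \emph{grand preference} $\cP$ consists of binary relations $\succeq_{(t)}$ on
$\cH_t\times\cF_t$ for $t\in[T]$ and a continuous $V_{T+1}:\cH_{T+1}\to\R$. A
utility system $\bU$ on $\fH$ is \emph{compatible} with $\cP$ if
$U_{T+1}=V_{T+1}$ and, for every $t\in[T]$,
\[
(h,f)\succeq_{(t)}(h',g)\iff U_t(h,f)\ge U_t(h',g).
\]
A recursive structure that generates or factorizes a compatible utility system is
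said to \emph{represent} $\cP$. The following condition on a compatible $\bU$ is
\cite[Assumption~3.6]{haskell}, written in terms of plans.

\begin{assumption}[Certainty-equivalent richness]
\label{assu:CE}
For each $t\in[T-1]$ there is a continuous real function $M_t^0$ on
$\{(h,\tu_{t+1}(h,f)):h\in\cH_t,\ f\in\cF_t\}$ such that
\[
\mu_t(h,f)\triangleq M_t^0(h,\tu_{t+1}(h,f))
\]
has the following properties for all $h\in\cH_t$ and $f,g\in\cF_t$.

(i) (Ranking and normalization) If $f$ and $g$ have the same head, then
$(h,f)\succeq_{(t)}(h,g)$ exactly when $\mu_t(h,f)\ge\mu_t(h,g)$. If
$\tu_{t+1}(h,f)=\mathbf v$, then $\mu_t(h,f)=v$.

(ii) (Internality) $\mu_t(h,f)$ lies between the smallest and the largest
coordinate of $\tu_{t+1}(h,f)$.

(iii) (Solvability) Some plan with the same head as $f$ has, at $h$, the constant
continuation vector with value $\mu_t(h,f)$.

(iv) (Monotonicity) If $\tu_{t+1}(h,f)\le\tu_{t+1}(h,g)$, then
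$\mu_t(h,f)\le\mu_t(h,g)$.
\end{assumption}

\section{Full-History Recursion}
\label{sec:history}

Eq.~\eqref{eq:recursion} poses the same problem twice. The certainty equivalent
must be a continuous monotone function of the continuation vector, and utility
must be a continuous monotone function of the certainty equivalent. We first
solve this problem in general and then apply the solution.

\subsection{Monotone Factorization}

\begin{lem}[Monotone factorization]
\label{lem:monotone}
Let $K$ and $Q$ be nonempty compact metrizable spaces. Let
$p:K\times Q\to\R^n$ and $\phi:K\times Q\to[a,b]$ be continuous, and suppose
\begin{equation}
\label{eq:hyp}
p(k,q)\le p(k,q')\ \Longrightarrow\ \phi(k,q)\le\phi(k,q'),\quad
\forall k\in K,\ q,q'\in Q.
\end{equation}
For $k\in K$, $u\in\R^n$, and $r\in\R$, define
\begin{align*}
A(k,u,r)&\triangleq\min_{q\in Q}
 \Bigl\{(r-\phi(k,q))^++\sum_{i=1}^n(p_i(k,q)-u_i)^+\Bigr\},\\
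B(k,u,r)&\triangleq\min_{q\in Q}
 \Bigl\{(\phi(k,q)-r)^++\sum_{i=1}^n(u_i-p_i(k,q))^+\Bigr\},
\end{align*}
and, with the convention $0/0=0$,
\begin{equation}
\label{eq:Phi}
\Phi(k,u)\triangleq a+\int_a^b\frac{B(k,u,r)}{A(k,u,r)+B(k,u,r)}\,dr.
\end{equation}
Then $\Phi$ is continuous on $K\times\R^n$, nondecreasing in $u$, and satisfies
$\Phi(k,p(k,q))=\phi(k,q)$ for all $k\in K$ and $q\in Q$.
\end{lem}
\noindent
The function $A$ vanishes when the data force the value at $u$ to be at least
$r$, and $B$ vanishes when they force it to be at most $r$. The integrand is thus
a softened indicator that the value exceeds $r$. It can be singular at only one
level $r$, which the integral does not see.

\subsection{Recursive Structure}

\begin{prop}[Criterion for recursivity]
\label{prop:criterion}
A utility system $\bU$ on a PA-state system $\fX$ is generated by a recursive
structure if and only if, for each $t\in[T-1]$, there is a continuous
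$\mu_t:\cX_t\times\cF_t\to\R$ such that for all $x\in\cX_t$ and $f,g\in\cF_t$:

(a) if $\tu_{t+1}(x,f)\le\tu_{t+1}(x,g)$, then $\mu_t(x,f)\le\mu_t(x,g)$;

(b) $\mu_t(x,f)$ lies between the smallest and the largest coordinate of
$\tu_{t+1}(x,f)$;

(c) if $f$ and $g$ have the same head and $\mu_t(x,f)\le\mu_t(x,g)$, then
$U_t(x,f)\le U_t(x,g)$.
\end{prop}
\noindent
Conditions (a) and (c) are two instances of Eq.~\eqref{eq:hyp}. Condition (b)
lets us normalize the risk aggregator by clipping it.

\subsection{Main Result}

\begin{thm}[Full-history representation]
\label{thm:history}
Let $\bU$ be compatible with $\cP$ and satisfy Assumption~\ref{assu:CE}, except
possibly for clause (iii). Then some recursive structure on $\fH$ generates
$\bU$, and hence represents $\cP$.
\end{thm}
\noindent
Omitting (iii) enlarges the class of preferences covered. For example, let $T=1$,
$\cS=\{0,1\}$, $\cC=[0,1]$, and $U_2=c_1+2s_1$, and let $U_0$ be $c_0$ plus the
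mean of the continuation vector. The mean satisfies (i), (ii), and (iv). The
continuation vectors fill $[0,1]\times[2,3]$, which contains no constant vector,
so (iii) cannot hold.

\begin{rem}[The axioms]
The theorems in \cite{haskell} assume, in addition to a compatible $\bU$ and
Assumption~\ref{assu:CE}, six axioms on $\cP$: weak order, continuity, dynamic
consistency, terminal compatibility, compensated consumption monotonicity, and
weak separability. Our proofs do not call on them. Theorem~\ref{thm:history} and
Theorem~\ref{thm:main} below therefore contain
\cite[Theorems~3.7 and~4.12]{haskell}.
\end{rem}

\section{Preference-Augmented States}
\label{sec:PA}

We now replace histories by their equivalence classes. Throughout this section,
$\bU$ is a utility system compatible with $\cP$.

\subsection{Construction}

\begin{defn}[Canonical equivalence]
\label{defn:equiv}
Write $h\odot_{T+1}h'$ if $U_{T+1}(h)=U_{T+1}(h')$. For $t\in[T]$, write
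$h\odot_t h'$ if: (i) $\sigma_t^s(h)=\sigma_t^s(h')$; (ii) $U_t(h,f)=U_t(h',f)$
for all $f\in\cF_t$; and (iii) $\iota_t(h,c,s)\odot_{t+1}\iota_t(h',c,s)$ for all
$c\in\cC$ and $s\in\cS_{t+1}$.
\end{defn}
\noindent
By compatibility, (ii) says that $(h,f)$ and $(h',f)$ are indifferent, so this is
the relation of \cite[Definition~4.6]{haskell}. To measure how far two histories
are from being equivalent, put
$d_{T+1}(h,h')\triangleq|U_{T+1}(h)-U_{T+1}(h')|$ and, for $t\in[T]$,
\begin{equation}
\label{eq:d}
\begin{split}
d_t(h,h')\triangleq{}&\mathbf 1\{\sigma_t^s(h)\ne\sigma_t^s(h')\}
+\max_{f\in\cF_t}|U_t(h,f)-U_t(h',f)|\\
&+\max_{c\in\cC,\ s\in\cS_{t+1}}
d_{t+1}\bigl(\iota_t(h,c,s),\iota_t(h',c,s)\bigr).
\end{split}
\end{equation}

\begin{lem}[Canonical PA-state system]
\label{lem:state}
Each $\odot_t$ is an equivalence relation, and the quotient space
$\cX_t\triangleq\cH_t/\odot_t$ is compact and metrized by $d_t$. With
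$\sigma_t:\cH_t\to\cX_t$ the projection, Eq.~\eqref{eq:factor} defines a PA-state
system $\fX^*$ and a utility system $\bU^*$ on $\fX^*$.
\end{lem}

\subsection{Main Result}

\begin{thm}[Canonical PA representation]
\label{thm:main}
Let $\bU$ be compatible with $\cP$ and satisfy Assumption~\ref{assu:CE}. Then
there is a recursive structure $\cV^*$ on the canonical system $\fX^*$ such that
$(\fX^*,\cV^*)$ factorizes $\bU$, and hence represents $\cP$.
\end{thm}
\noindent
Conditions (a)--(c) of Proposition~\ref{prop:criterion} involve one history at a
time. They therefore pass to the quotient as soon as $\mu_t$ does. Solvability is
used once, to show that $\mu_t$ is constant on equivalence classes.

\subsection{Minimality}

\begin{prop}[Minimality]
\label{prop:minimal}
Suppose $(\fX',\cV')$ factorizes $\bU$, with summary maps $\sigma_t'$,
transitions $\Gamma_t'$, and generated utilities $U_t'$. Then there are unique
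maps $\theta_t:\sigma_t'(\cH_t)\to\cX_t$ with $\theta_t\circ\sigma_t'=\sigma_t$,
and they are continuous and onto. The transitions $\Gamma_t'$ preserve the
reachable sets $\sigma_t'(\cH_t)$, and on these sets
\[
\theta_{t+1}(\Gamma_t'(x',c,s))=\Gamma_t(\theta_t(x'),c,s),\qquad
U_t'(x',\cdot)=U_t^*(\theta_t(x'),\cdot).
\]
If $\sigma_t'$ is constant on $\odot_t$-classes, then $\theta_t$ is a
homeomorphism.
\end{prop}
\noindent
This recovers \cite[Proposition~4.15]{haskell}.

\section{Belief and Taste Separation}
\label{sec:separation}

Fix any $\cV^*$ such that $(\fX^*,\cV^*)$ factorizes $\bU$, with aggregators
$W_t^*$ and $M_t^*$. The system $\fX^*$ is \emph{rectangular} if each $\cX_t$ can
be identified homeomorphically with $\cS_t\times\cM_t$, where $\cM_t$ is compact
metrizable and $\varsigma_t$ is the first coordinate. Fix such identifications.

For $t\in[T-1]$, two memories $m,m'\in\cM_t$ are \emph{belief equivalent} if
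$M_t^*(s,m,\cdot)=M_t^*(s,m',\cdot)$ for all $s\in\cS_t$, and \emph{taste
equivalent} if $W_t^*(s,m,\cdot,\cdot)=W_t^*(s,m',\cdot,\cdot)$ for all
$s\in\cS_t$. For $t\in\{T,T+1\}$, all memories are belief equivalent and taste
equivalence is equality. Let $p_t^y:\cM_t\to\cY_t$ and $p_t^z:\cM_t\to\cZ_t$ be
the respective quotient maps. The aggregators are \emph{exhaustive} if
$(p_t^y,p_t^z)$ is injective for every $t$.

\begin{thm}[Separated representation]
\label{thm:separated}
Suppose $(\fX^*,\cV^*)$ factorizes $\bU$, the system $\fX^*$ is rectangular, and
the aggregators are exhaustive. Then $\cY_t$ and $\cZ_t$ are compact metrizable,
and $\bU$ has a factorization on state spaces
$\cX_t^\dagger\subseteq\cS_t\times\cY_t\times\cZ_t$ whose readout is the first
coordinate. Its aggregators at $(s,y,z)$ are continuous functions
$M_t^\dagger(s,y,\tu)$ and $W_t^\dagger(s,z,c,v)$ of the displayed arguments
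alone.
\end{thm}
\noindent
This recovers \cite[Theorem~6.14]{haskell}.

\section{Conclusion}
\label{sec:conclusion}

Under certainty-equivalent richness, the canonical recursive representation
follows from two formulas. Eq.~\eqref{eq:d} makes the classes of histories a
compact metric space, and Eq.~\eqref{eq:Phi} supplies both aggregators on it. We
have not revisited the Bellman and verification theorems
\cite[Theorems~5.4 and~5.5]{haskell}. They take a factorization as their
starting point, so under their feasibility and regularity assumptions they apply
to the one built here. We leave open whether solvability can also be removed from
Theorem~\ref{thm:main}.

\appendix

\section{Mathematical Background}

Besides the bounded convergence theorem, we use two standard facts about compact
metric spaces. We include their proofs.

\begin{lem}[Extrema]
\label{lem:max}
Let $P$ be a metric space, $Q$ a nonempty compact metric space, and
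$g:P\times Q\to\R$ continuous. Then $\max_q g(\cdot,q)$ and $\min_q g(\cdot,q)$
are continuous.
\end{lem}
\begin{proof}
If $z_j\to z$, then $g$ is uniformly continuous on the compact set
$\{z,z_1,z_2,\ldots\}\times Q$. Hence $g(z_j,\cdot)\to g(z,\cdot)$ uniformly, and
the extrema converge.
\end{proof}

\begin{lem}[Descent]
\label{lem:descent}
Let $K$ be a compact metric space.

(i) If $d$ is a continuous pseudometric on $K$, then the quotient space
$K/\{d=0\}$ is compact and metrized by $d$.

(ii) Let $\pi$ map $K$ continuously onto a metric space $K'$, let $P$ and $Y$ be
metric spaces, and let $g:K\times P\to Y$ be continuous. If $g(k,\cdot)$ depends
only on $\pi(k)$, then $\bar g(\pi(k),z)\triangleq g(k,z)$ is continuous on
$K'\times P$.
\end{lem}
\begin{proof}
(i) Give the set of classes the metric $d$. The projection is continuous because
$d$ is, so its image is compact and closed sets have closed preimages.
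Conversely, a set with closed preimage is the image of a compact set, and so is
closed. Thus the metric topology is the quotient topology.

(ii) Let $(\pi(k_j),z_j)\to(k',z)$. Every subsequence has a further subsequence
along which $k_j$ converges to some $k$, and then $\pi(k)=k'$. Along it,
$g(k_j,z_j)\to g(k,z)=\bar g(k',z)$. Hence the whole sequence has this limit.
\end{proof}

\section{Proofs for Section~\ref{sec:history} (Full History)}

\subsection{Proof of Lemma~\ref{lem:monotone}}

The functions $A$ and $B$ are nonnegative, and they are continuous by
Lemma~\ref{lem:max}. Let $R\triangleq B/(A+B)\in[0,1]$ denote the integrand.

\step{Step 1: At most one singular level}
Fix $(k,u)$ and suppose $A(k,u,r)=0=B(k,u,r')$. The respective minimizers $q$ and
$q'$ satisfy $p(k,q)\le u\le p(k,q')$, $r\le\phi(k,q)$, and $\phi(k,q')\le r'$.
Eq.~\eqref{eq:hyp} then gives $r\le r'$. If $A+B$ vanishes at both $r$ and $r'$,
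this applies in both orders, so $r=r'$. Hence $(A+B)(k,u,r)>0$ for all but at
most one $r$.

\step{Step 2: Continuity}
By Step 1, $R$ is continuous at $(k,u,r)$ for all but at most one $r$. So the
integral exists, and $(k_j,u_j)\to(k,u)$ implies $\Phi(k_j,u_j)\to\Phi(k,u)$ by
bounded convergence.

\step{Step 3: Monotonicity}
Raising $u$ weakly lowers $A$ and weakly raises $B$. For $u\le u'$, it follows
that $R(k,u,r)\le R(k,u',r)$ whenever both denominators are positive. This
excludes at most two values of $r$, so $\Phi(k,u)\le\Phi(k,u')$.

\step{Step 4: Values on the data}
Let $u=p(k,q)$. Using this $q$ in the two minima shows that $A(k,u,r)=0$ for
$r\le\phi(k,q)$ and $B(k,u,r)=0$ for $r\ge\phi(k,q)$. The singular level is
therefore $\phi(k,q)$, and $R$ equals $1$ below it and $0$ above it. Thus
$\Phi(k,u)=a+(\phi(k,q)-a)=\phi(k,q)$. \qed

\subsection{Proof of Proposition~\ref{prop:criterion}}

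If a recursive structure generates $\bU$, take
$\mu_t(x,f)=M_t(x,\tu_{t+1}(x,f))$. Monotonicity and normalization of $M_t$ give
(a) and (b), and monotonicity of $W_t$ gives (c). For the converse, fix
$t\in[T-1]$. The maps $\tu_{t+1}$, $\mu_t$, and $U_t$ are continuous on a compact
space, and so are bounded.

\step{Step 1: Risk aggregator}
By (a), Lemma~\ref{lem:monotone} applies with $K=\cX_t$, $Q=\cF_t$,
$p=\tu_{t+1}$, and $\phi=\mu_t$. Clip the resulting function $\Phi$ by setting
\[
M_t(x,\tu)\triangleq
\max\Bigl\{\min_{s}\tu(s),\ \min\bigl\{\Phi(x,\tu),\ \max_{s}\tu(s)\bigr\}\Bigr\}.
\]
Then $M_t$ is continuous, is nondecreasing in $\tu$, and satisfies
$M_t(x,\mathbf v)=v$. By (b), clipping does not change the value at
$\tu=\tu_{t+1}(x,f)$, so $M_t(x,\tu_{t+1}(x,f))=\mu_t(x,f)$.

\step{Step 2: Time aggregator}
By (c), Lemma~\ref{lem:monotone} applies with $K=\cX_t\times\cC$,
$Q=(\cF_{t+1})^{\cS}$, $p=\mu_t$, and $\phi=U_t$. It gives a continuous $W_t$,
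nondecreasing in its last argument, such that $W_t(x,c,\mu_t(x,f))=U_t(x,f)$ for
$f=(c,f_+)$.

\smallskip
The two steps together give Eq.~\eqref{eq:recursion}. With terminal function
$U_{T+1}$, these aggregators generate $\bU$. \qed

\subsection{Proof of Theorem~\ref{thm:history}}
\label{app:history}

The function $\mu_t$ in Assumption~\ref{assu:CE} is a composition of continuous
maps. Clause (iv) is condition (a), clause (ii) is condition (b), and clause (i)
gives condition (c) by compatibility. Apply Proposition~\ref{prop:criterion} to
$\fH$. \qed

\section{Proofs for Section~\ref{sec:PA} (PA State)}

\subsection{Proof of Lemma~\ref{lem:state}}

\step{Step 1: State spaces}
The function $d_{T+1}$ is a continuous pseudometric with zero set $\odot_{T+1}$.
Suppose the same holds at $t+1$. Each of the three terms in Eq.~\eqref{eq:d} is a
pseudometric. The first is locally constant, and the other two are continuous by
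Lemma~\ref{lem:max}. They vanish exactly when the corresponding clauses of
Definition~\ref{defn:equiv} hold. By backward induction, every $d_t$ is a
continuous pseudometric with zero set $\odot_t$. Hence $\odot_t$ is an
equivalence relation, and Lemma~\ref{lem:descent}(i) applies.

\step{Step 2: Maps}
Definition~\ref{defn:equiv} says that the right-hand sides in
Eq.~\eqref{eq:factor} depend on $h$ only through $\sigma_t(h)$. By
Lemma~\ref{lem:descent}(ii), they define continuous maps $\varsigma_t$, $U_t^*$,
and $\Gamma_t$. At $x=\sigma_t(h)$, the required identities
$\varsigma_{t+1}(\Gamma_t(x,c,s))=s$ and Eq.~\eqref{eq:terminal} reduce to the
same identities for $\fH$ and $\bU$ at $h$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $t\in[T-1]$. By Eq.~\eqref{eq:factor}, the continuation vectors $\tu^*_{t+1}$
of $\bU^*$ satisfy
\begin{equation}
\label{eq:vectors}
\tu_{t+1}^*(\sigma_t(h),f)=\tu_{t+1}(h,f),\quad\forall h\in\cH_t,\ f\in\cF_t.
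\end{equation}

\step{Step 1: The certainty equivalent is constant on classes}
Let $h\odot_t h'$, $f\in\cF_t$, and $v=\mu_t(h,f)$. By
Assumption~\ref{assu:CE}(iii), some plan $g$ with the same head as $f$ has
continuation vector $\mathbf v$ at $h$. By Eq.~\eqref{eq:vectors} it has the same
vector at $h'$, so normalization gives $\mu_t(h,g)=\mu_t(h',g)=v$. The ranking
property at $h$ gives $U_t(h,f)=U_t(h,g)$. Since $U_t(h,\cdot)=U_t(h',\cdot)$, we
also have $U_t(h',f)=U_t(h',g)$. The ranking property at $h'$ now gives
$\mu_t(h',f)=\mu_t(h',g)=v$.

\step{Step 2: Apply the criterion}
By Step 1 and Lemma~\ref{lem:descent}(ii),
$\mu_t^*(\sigma_t(h),f)\triangleq\mu_t(h,f)$ is continuous on
$\cX_t\times\cF_t$. The functions $U_t^*$, $\tu^*_{t+1}$, and $\mu_t^*$ take the
same values at $\sigma_t(h)$ as $U_t$, $\tu_{t+1}$, and $\mu_t$ take at $h$.
Conditions (a)--(c) hold at every $h$ by Appendix~\ref{app:history}, so they hold
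at every point of $\cX_t$. As $t$ was arbitrary,
Proposition~\ref{prop:criterion} gives a recursive structure $\cV^*$ that
generates $\bU^*$. By Eq.~\eqref{eq:factor}, $(\fX^*,\cV^*)$ factorizes $\bU$.
\qed

\subsection{Proof of Proposition~\ref{prop:minimal}}

Suppose $\sigma_t'(h)=\sigma_t'(h')$. By Eq.~\eqref{eq:factor} for $\fX'$, the
two histories have the same physical state and the same utilities. If $t\le T$,
their extensions by any $(c,s)$ also have the same image under $\sigma'_{t+1}$.
Backward induction gives $h\odot_t h'$.

Hence $\theta_t(\sigma_t'(h))\triangleq\sigma_t(h)$ is well defined, and it is
the only possible choice. It is onto because $\sigma_t$ is, and continuous by
Lemma~\ref{lem:descent}(ii). For $x'=\sigma_t'(h)$, the state
$\Gamma_t'(x',c,s)=\sigma_{t+1}'(\iota_t(h,c,s))$ is reachable. Both sides of the
first claimed identity equal $\sigma_{t+1}(\iota_t(h,c,s))$, and both sides of
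the second equal $U_t(h,\cdot)$. If $\sigma_t'$ is constant on classes, then
$\sigma_t(h)\mapsto\sigma_t'(h)$ is an inverse of $\theta_t$, and it is
continuous by Lemma~\ref{lem:descent}(ii). \qed

\section{Proofs for Section~\ref{sec:separation} (Beliefs and Tastes)}

\subsection{Proof of Theorem~\ref{thm:separated}}

\step{Step 1: Coordinates}
For $t\in[T-1]$, belief equivalence is the zero set of the pseudometric
\[
\sum_{j\ge1}2^{-j}\min\Bigl\{1,\ \max_{s\in\cS_t,\ \|\tu\|_\infty\le j}
|M_t^*(s,m,\tu)-M_t^*(s,m',\tu)|\Bigr\},
\]
which is continuous by Lemma~\ref{lem:max} and uniform convergence. For taste
equivalence, use $W_t^*$ and maximize over $s\in\cS_t$, $c\in\cC$, and
$|v|\le j$. By Lemma~\ref{lem:descent}(i), $\cY_t$ and $\cZ_t$ are compact
metrizable. For $t\in\{T,T+1\}$ they are a point and $\cM_t$, respectively.

The map $\Xi_t(s,m)\triangleq(s,p_t^y(m),p_t^z(m))$ is continuous, and it is
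injective by exhaustiveness. Since $\cX_t$ is compact, $\Xi_t$ is a homeomorphism
onto its image $\cX_t^\dagger$.

\step{Step 2: Aggregators}
Rename each state $x\in\cX_t$ as $\Xi_t(x)$. This carries $(\fX^*,\cV^*)$ to a
factorization of $\bU$ on the spaces $\cX_t^\dagger$, with the first coordinate
as readout. Its aggregators at $\Xi_t(s,m)$ are
\[
M_t^\dagger(s,p_t^y(m),\tu)\triangleq M_t^*(s,m,\tu),\qquad
W_t^\dagger(s,p_t^z(m),c,v)\triangleq W_t^*(s,m,c,v).
\]
These functions are well defined by the definitions of belief and taste
equivalence, and continuous by Lemma~\ref{lem:descent}(ii). \qed

\end{document}
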